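# Bayes optimal decoding of exchangeable latent layers is stable and local

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent layer of a permutation equivariant autoencoder holds one noisy vector per vertex, in an unknown order. Decoding it optimally involves an $n\times n$ permanent that couples all the vectors. We show that this global coupling is inessential, whatever the latent distributions and the noise level. Deleting a small fraction of the vectors, or revealing their identities, changes the optimal loss per vertex by a uniformly small amount. As a consequence, the posterior marginals are computed to accuracy $\varepsilon$ by an explicit equivariant network whose order and depth depend on $\varepsilon$ alone. For exact geometric planted matching, this gives a local algorithm and a limit theorem in every dimension, answering questions of Fan, Wee and Yang. Stability fails for second order latent layers.

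## 1 Introduction

Permutation equivariant generative models commonly describe a graph by one latent vector per vertex (Kipf & Welling, 2016). Thiede, Hy & Kondor (2020) combined such a latent layer with higher order equivariant layers. They observed that its distribution must be exchangeable, and proposed studying these models through finite exchangeability.

For a single graph, numbered at random, the latent distribution is a shuffled sequence of independent vectors. The decoder must infer which vector came from which vertex. Because each vertex is used exactly once, every vector is relevant to every other. A network of order $k$, however, relates only $k$ vertices at a time. Can a network of bounded order and depth decode optimally?

Versions of this question have been studied in several fields. Compound decision theory gives conditions under which the other vectors can be ignored altogether (Hannan & Robbins, 1955; Han & Niles-Weed, 2024; Liang & Han, 2025). At the opposite extreme, work on planted matchings determines when almost all identities can be recovered (Kunisky & Niles-Weed, 2022; Ding et al., 2023).

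Less is known in between. For sparse random graphs there are predictions from the cavity method (Semerjian et al., 2020). For noisy point sets on a line, Fan, Wee & Yang (2026) approximate the posterior locally after a global sorting step, and they leave higher dimensions open. The marginals can always be estimated in polynomial time by a global Markov chain (Jerrum et al., 2004). Local methods work for matchings that may leave vertices uncovered (Bayati et al., 2007), but fail for perfect matchings in the worst case: removing one edge of a long even cycle changes every marginal from $1/2$ to $0$ or $1$.

Here we prove that such long range effects are rare whenever the data come from the model itself. We make no assumption of symmetry, sparsity or geometry, and no noise level is excluded. The proof follows the set of vertices that are still unaccounted for as the vectors are observed one at a time.

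On the algorithmic side, we obtain a single decoder that is nearly optimal in all of the settings above. It needs no sorting, and on locally tree-like data it is a form of belief propagation.

## 2 Exchangeable latent layers

We write $[n]=\{1,\dots,n\}$, use natural logarithms, and denote total variation distance by $\mathrm{TV}$.

**Definition 1.** Let $q_1,\dots,q_n$ be probability densities on a common measure space, and let $\pi$ be a uniformly random permutation of $[n]$. A *first order latent layer* is a sequence $Z=(Z_1,\dots,Z_n)$ whose entries are independent given $\pi$, with $Z_a\sim q_{\pi(a)}$. We call $\pi(a)$ the *label* of $Z_a$. The *Bayes decoder* returns the marginals
$$\mu_a(j)=\mathbb P(\pi(a)=j\mid Z).$$

We put $q_+=\sum_jq_j$ and $p_j=q_j/q_+$. Thus $p(Z_a)$ is the posterior of $\pi(a)$ given $Z_a$ alone. The definition covers the following cases.

1. **Graph autoencoders.** The labels are the vertices of a fixed graph, and $q_j$ is the distribution that an equivariant encoder assigns to vertex $j$.
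2. **Denoising of sets.** Here $q_j=\mathcal N(\theta_j,\sigma^2I)$, and the optimal denoiser returns $\sum_j\mu_a(j)\theta_j$.
3. **Geometric matching.** Pairs $(X_j,Y_j)$ are i.i.d., and the $X_j$ are shuffled. Conditionally on $Y$, take $q_j$ to be the density of $X_j$ given $Y_j$.
4. **Planted matching in a random bipartite graph.** The vector $Z_a$ is row $a$ of the weighted adjacency matrix, and $q_j$ is the law of a row whose planted edge lies in column $j$.

### 2.1 Deleting vs. revealing

For $0\le r<n$, define
$$H^{\rm del}_r=H\big(\pi(1)\mid Z_1,\dots,Z_{n-r}\big),\qquad H^{\rm rev}_r=H\big(\pi(1)\mid Z,\pi(n-r+1),\dots,\pi(n)\big).$$
These are the optimal log losses when $r$ other vectors are deleted, and when their labels are revealed. The first increases with $r$ and the second decreases. At $r=0$ both equal the loss of the Bayes decoder.

## 3 Stability of the posterior

**Theorem 1.** *For every $\varepsilon>0$ there is a $\delta\in(0,1)$ such that, for every $n$, all densities $q_1,\dots,q_n$ and every $r\le\delta n$,*
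$$H^{\rm del}_r-H^{\rm rev}_r\le\varepsilon .$$

The proof gives the bound $O\big((\log\log(n/r))^{-1/5}\big)$ as $r/n\to0$, with an absolute constant.

The pinning lemma (Montanari, 2008) shows, for general inference problems, that correlations become small *after* some labels have been revealed. It leaves open whether those first labels change the posterior drastically, as they can at a discontinuous phase transition. Theorem 1 rules this out for every first order latent layer. In particular, correlations are small without revealing anything.

**Corollary 2.** *For fixed $k$, uniformly over the densities,*
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\pi(1),\dots,\pi(k)\mid Z),\ \mu_1\otimes\dots\otimes\mu_k\big)\to0\qquad(n\to\infty).$$

Thus, up to a vanishing average additive error, the optimal prediction of a bounded $k$-ary relation is linear in a tensor product of first order features.

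The order of the latent layer matters. When latent vectors are attached to pairs of vertices, deleting any fixed fraction of the vertices can raise the loss from $o(1)$ to order $\log n$ (Appendix C).

The special feature of the first order case is that the set of unused labels has a strongly Rayleigh posterior (Borcea et al., 2009). We track its correlation matrix along the observation process, in the spirit of localization schemes (Chen & Eldan, 2022). Well before the end of the process, there is a time when a typical new vector falls into one of two cases. Either its candidate labels are almost never unused simultaneously, or they are only weakly correlated with the other unused labels. In both cases the remaining data say little about which candidate is correct.

## 4 Local decoders

A *weight function* assigns to each $z$ a nonnegative vector $P(z)\in\mathbb R^n$ with sum at most one. The ideal choice is $P=p$, but we allow approximations so that unlikely labels can be discarded. Write $P_{bj}=P_j(Z_b)$.

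**Definition 2.** The *local decoder* with dropout $\delta$, slack $\tau$ and depth $T$ is defined as follows. For $R,J\subseteq[n]$ and $j\in J$, put $x^0(j;R,J)=1$ and
$$x^{t+1}(j;R,J)=\Bigg(1+\sum_{b\in R}\frac{P_{bj}}{\tau+\sum_{i\in J\setminus j}P_{bi}\,x^t(i;R\setminus b,J\setminus j)}\Bigg)^{-1}.\tag{1}$$
To decode $Z_a$, form $R$ by dropping each element of $[n]\setminus a$ independently with probability $\delta$. Return the probability vector
$$\hat\mu_a(j)\ \propto\ P_{aj}\,x^T(j;R,[n]),$$
or the uniform distribution if $P(Z_a)=0$.

**Theorem 3.** *For every $\varepsilon>0$ there are $\delta,\tau,T$ and $C$, depending only on $\varepsilon$, such that for every $n$, all densities and every weight function,*
$$\mathbb E\,\mathrm{TV}(\hat\mu_a,\mu_a)\le\varepsilon+C\,\mathbb E\|P(Z_1)-p(Z_1)\|_1 .$$

Recursion (1) is the path tree recursion for the monomer-dimer model (Heilmann & Lieb, 1972; Godsil, 1981). Its convergence at fixed slack is known (Bayati et al., 2007). What is new is that it approximates the posterior over *perfect* matchings with parameters independent of $n$.

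Each intermediate value in (1) is indexed by at most $T$ vectors and a tuple of labels. Regarding the labels as channels, it is an activation of order at most $T$. The recursion uses only broadcasting, sums over an index with diagonals removed, and nonlinearities acting on channels. It is therefore an equivariant network of order $O(T)$ and depth $O(T)$, built from the linear layers of Maron et al. (2019) and Thiede et al. (2020), with $n^{O(T)}$ channels. When $P$ is sparse, it reads only the ball of radius $2T+1$ around $Z_a$ in the bipartite graph of nonzero weights.

## 5 Applications to planted matchings

**Geometric matching.** The exact matching model of Fan et al. (2026) has i.i.d. pairs in $[0,1]^d\times[0,1]^d$ with density proportional to
$$\sqrt{f(x)f(y)}\,\exp\big(-V(n^{1/d}(x-y))\big).\tag{2}$$
Here $f$ is a continuous positive density, and $V$ is even and bounded below, with $\int e^{-V}=1$. They ask whether the marginals can be approximated locally, and whether their statistics converge.

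**Corollary 4.** *Consider geometric matching in $\mathbb R^d$, for any $d\ge1$, with $n^{1/d}|X_1-Y_1|$ tight. For every $\varepsilon>0$ there are a constant $D$ and a local decoder that reads only the points within distance $Dn^{-1/d}$ of $Z_a$ and satisfies $\mathbb E\,\mathrm{TV}(\hat\mu_a,\mu_a)\le\varepsilon$.*

*In model (2), the posterior probability $\mu_1(\pi(1))$ of the true match converges in distribution. The Bayes error $1-\mathbb E\max_j\mu_1(j)$ also converges.*

Our guarantee is in expectation, whereas theirs for $d=1$ hold with very high probability. Even for $d=1$, however, Corollary 4 removes the global sorting step. They note that the local posterior over bijections between nearby points fails without sorting. Our decoder escapes this obstruction by allowing points to stay unmatched.

**Sparse random graphs.** Take the sparse model of Ding et al. (2023), with the planted weight law absolutely continuous with respect to the null law. The weights $p_j(Z_a)$ vanish off the observed graph. A ball of fixed radius in that graph is a tree with probability tending to one, and on a tree (1) is belief propagation. Theorem 3 therefore shows that belief propagation with small dropout and slack comes arbitrarily close to the Bayes error. This holds at every constant average degree, on both sides of the recovery threshold.

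## 6 Conclusions

An exchangeable first order latent layer can have strong dependence between its entries. Nevertheless, its optimal decoder is always stable under dropout, and is approximated by a network of bounded order and depth.

The constants in our proofs are far too large for practical use, and we do not know the optimal rate in Theorem 1. We have also treated the densities as known, which corresponds to conditioning on the underlying graph. Learning them is a separate problem.

## Appendix A: Supporting propositions

A real polynomial is *stable* if it is identically zero or has no root whose coordinates all have positive imaginary part. Write $\partial_v=\sum_jv_j\partial_j$. We use three standard facts.

- **(S1)** If $g$ is stable and $v\ge0$, then $\alpha g+\beta\,\partial_vg$ is stable for all real $\alpha,\beta$ (see Wagner, 2011).
- **(S2)** If $g$ is stable and multiaffine, then $\partial_ig\,\partial_jg-g\,\partial_i\partial_jg\ge0$ on $\mathbb R^n$ (Brändén, 2007).
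- **(S3)** A nonzero homogeneous stable polynomial with nonnegative coefficients is log-concave on the positive orthant (Gårding, 1959).

Let $S$ be a random $m$-subset of $[n]$ whose generating polynomial $g(x)=\mathbb E\prod_{i\in S}x_i$ is stable. Define
$$h_i=\partial_ig(\mathbf 1)=\mathbb P(i\in S),\qquad h_{ij}=\partial_i\partial_jg(\mathbf 1),\qquad K_{ij}=h_ih_j-h_{ij}.$$
Note that $h_{ii}=0$. Indices with $h_i=0$ are omitted whenever we divide by $h_i$.

A *step* removes a uniformly random element $j$ of $S$ and observes $z\sim q_j$. The observation has density $w(z)/m$, where $w(z)=\sum_jq_j(z)h_j$. Given $z$, the remaining set has generating polynomial
$$g'=\partial_{q(z)}g\,/\,w(z),$$
which is again stable by (S1). Primes denote quantities after the step. The densities are arbitrary, so this includes the *revealing step*, in which $z=j$.

For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. A subscript $\Lambda$ restricts a vector or matrix to indices in $\Lambda$.

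**Proposition 5.** *Put $u=h-h'$ and $B=m\,\mathbb E[uu^\top]$. Then:*

*(a) $K$ has nonnegative entries, $K\mathbf 1=h$, and $0\preceq K\preceq\operatorname{diag}(h)$.*

*(b) $u$ is a probability vector, $\mathbb Eu=h/m$, $uu^\top\preceq K$, and $B\preceq K$.*

*(c) $\mathbb EK'=K+(B-2K)/m$.*

*(d) For every $\Lambda\subseteq[n]$,*
$$\mathbb E\|K'_\Lambda\|^2\le\Big(1-\frac4m\Big)\|K_\Lambda\|^2+\frac{12}m\langle K_\Lambda,B_\Lambda\rangle .$$

**Proof.** (a) The entries are nonnegative by (S2). The row sums follow from $\sum_jh_j=m$ and $\sum_jh_{ij}=(m-1)h_i$. Hence $\operatorname{diag}(h)-K$ is a graph Laplacian, and so is positive semidefinite. Also $K=-\nabla^2\log g(\mathbf 1)\succeq0$ by (S3).

(b) Write $q=q(z)$ and $w=w(z)$. Differentiating $g'$ gives $u=Kq/w$. By (a), this is a probability vector with mean $K\mathbf 1/m=h/m$. Since $q^\top Kq\le w^2$, Cauchy–Schwarz gives $(x^\top u)^2\le x^\top Kx$ for every $x$. A second application of Cauchy–Schwarz gives
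$$x^\top Bx=\int\frac{\big(\sum_jq_j(Kx)_j\big)^2}{\sum_jq_jh_j}\le\int\sum_jq_j\frac{(Kx)_j^2}{h_j}=x^\top K\operatorname{diag}(h)^{-1}Kx .$$
This is at most $x^\top Kx$ because $0\preceq K\preceq\operatorname{diag}(h)$.

(c) We have $\mathbb E[h'_ih'_j]=(1-2/m)h_ih_j+B_{ij}/m$ and $\mathbb Eh'_{ij}=(1-2/m)h_{ij}$. Subtract.

(d) Fix $i,j$ and consider the quadratic form
$$Q(F)=(\partial_iF\,\partial_jF-F\,\partial_i\partial_jF)(\mathbf 1).$$
By (S1) and (S2), $Q$ is nonnegative on the real span of $g$ and $g'$. Its square root is therefore a seminorm on that span. We have $Q(g)=K_{ij}$ and $Q(g')=K'_{ij}$. Since $(g-g')(\mathbf 1)=0$, we also have $Q(g-g')=u_iu_j$. The triangle inequality gives
$$\Big|\sqrt{K'_{ij}}-\sqrt{K_{ij}}\Big|\le\sqrt{u_iu_j},$$
and hence
$$(K'_{ij}-K_{ij})^2\le2u_i^2u_j^2+8K_{ij}u_iu_j .$$
By $uu^\top\preceq K$, we have $|u_\Lambda|^4\le u_\Lambda^\top K_\Lambda u_\Lambda$. Summing over $i,j\in\Lambda$ and taking expectations,
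$$\mathbb E\|K'_\Lambda-K_\Lambda\|^2\le10\,\mathbb E[u_\Lambda^\top K_\Lambda u_\Lambda]=\frac{10}m\langle K_\Lambda,B_\Lambda\rangle .$$
Now expand $\|K_\Lambda+(K'_\Lambda-K_\Lambda)\|^2$ and use (c) for the cross term. ∎

We apply this to the latent layer. For $m=n,n-1,\dots,1$, let
$$\mathcal F_m=\sigma(Z_1,\dots,Z_{n-m}),\qquad S_m=\{\pi(n-m+1),\dots,\pi(n)\}.$$
The set $S_n$ has the stable polynomial $x_1\cdots x_n$. Given $\mathcal F_m$ and $S_m$, the unused labels are in uniformly random order, so observing the next vector is a step. Thus every conditional law of $S_m$ given $\mathcal F_m$ has a stable polynomial. Denote its marginals and its matrix by $h^{(m)}$ and $K^{(m)}$.

By Proposition 5(b), $\lambda_i^{(m)}=nh_i^{(m)}/m$ is a nonnegative martingale as $m$ decreases. It starts at $1$ and at most doubles at each step. For a threshold $M>1$, put
$$\Lambda_m=\{i:\lambda_i^{(s)}\le M\text{ for all }s\ge m\},\qquad \Phi_m=\frac{n^2}{m^3}\big\|K^{(m)}_{\Lambda_m}\big\|^2 .$$

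**Proposition 6.** $\displaystyle\sum_{m=2}^n\frac{\mathbb E\Phi_m}{m}\le300M^2$.

**Proof.** Condition on $\mathcal F_m$, write $\Lambda=\Lambda_m$, and let $v_m=\frac1n\sum_{i\in\Lambda}\operatorname{Var}(\lambda_i^{(m-1)}\mid\mathcal F_m)$. We have
$$K_\Lambda\preceq\frac{Mm}nI,\qquad \mathbb Eu_i^2\le\frac{m^2}{n^2}\operatorname{Var}\big(\lambda_i^{(m-1)}\big)+\frac{\lambda_i^2}{n^2},\qquad\sum_{i\in\Lambda}\lambda_i^2\le Mn .$$
Consequently,
$$\langle K_\Lambda,B_\Lambda\rangle\le\frac{Mm}{n}\operatorname{tr}B_\Lambda\le\frac{Mm^4}{n^2}\Big(v_m+\frac M{m^2}\Big).$$
Insert this in Proposition 5(d). Since $\Lambda_{m-1}\subseteq\Lambda_m$, $1-4/m\le(1-1/m)^4$ and $(1-1/m)^{-3}\le8$, we obtain
$$\mathbb E[\Phi_{m-1}\mid\mathcal F_m]\le\Big(1-\frac1m\Big)\Phi_m+96M\Big(v_m+\frac M{m^2}\Big).\tag{3}$$
Stop each $\lambda_i$ when it first exceeds $M$. The stopped martingale has mean one and is bounded by $2M$, so its variance is at most $2M$. Hence $\sum_m\mathbb Ev_m\le2M$. Also $\Phi_n=1$, since $K^{(n)}=I$. Taking expectations in (3) and summing gives the bound $1+288M^2$. ∎

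**Proposition 7.** *Let $S$ be a random $m$-subset with a stable polynomial, and let $0<\gamma\le1/2$. Perform revealing steps until $m_1=\lceil\gamma m\rceil$ elements remain. Let $h^*$ be the final marginals, and put $\rho_i=(h^*_i/m_1)/(h_i/m)$. Then $0\le\rho_i\le1/\gamma$, and for all $i,j$ and $\Lambda$,*
$$\mathbb E(\rho_i-\rho_j)^2\le2\gamma^{-3}\frac{h_{ij}}{h_ih_j},\tag{4}$$
$$\frac1m\sum_{i\in\Lambda}h_i\,\mathbb E(\rho_i-1)^2\le\gamma^{-5}\Big(\frac{n^2}{m^3}\|K_\Lambda\|^2\Big)^{1/4}.\tag{5}$$

**Proof.** Marginals decrease at each step, which gives the bound on $\rho_i$. Use a superscript $s$ for the stage with $s$ elements left.

For a fixed vector $x$, the process $(m/s)\,x^\top h^s$ is a martingale. For $s>m_1$, its next increment has conditional variance at most
$$\Big(\frac m{s-1}\Big)^2\frac{x^\top B^sx}{s}\le\frac{x^\top B^sx}{\gamma^3m}.\tag{6}$$
There are at most $m$ steps.

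Take $x=e_i/h_i-e_j/h_j$. The martingale starts at $0$ and ends at $\rho_i-\rho_j$. Proposition 5(b,c) gives $\mathbb EB^s\preceq\mathbb EK^s\preceq K$. Since $x^\top Kx=2h_{ij}/(h_ih_j)$, summing (6) proves (4).

For (5), the inequalities in Proposition 5(b) give, at each stage,
$$\operatorname{tr}B^s_\Lambda=s\,\mathbb E|u_\Lambda|^2\le s\big(\mathbb E\,u_\Lambda^\top K^s_\Lambda u_\Lambda\big)^{1/2}=\big(s\langle K^s_\Lambda,B^s_\Lambda\rangle\big)^{1/2}\le\sqrt m\,\|K^s_\Lambda\| ,$$
where the expectations are over the next step. By Proposition 5(d) and $B^s\preceq K^s$, that step multiplies $\mathbb E\|K^s_\Lambda\|^2$ by at most $1+8/s$. Hence $\mathbb E\|K^s_\Lambda\|^2\le\gamma^{-8}\|K_\Lambda\|^2$ throughout. Applying (6) with $x=e_i$ and summing over $i\in\Lambda$ yields
$$\sum_{i\in\Lambda}h_i^2\,\mathbb E(\rho_i-1)^2\le\gamma^{-7}\sqrt m\,\|K_\Lambda\| .$$
By Cauchy–Schwarz over the at most $n$ indices,
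$$\frac1m\sum_{i\in\Lambda}h_i\,\mathbb E|\rho_i-1|\le\gamma^{-7/2}\Big(\frac{n^2}{m^3}\|K_\Lambda\|^2\Big)^{1/4}.$$
Finally use $|\rho_i-1|\le1/\gamma$. ∎

## Appendix B: Proofs

**Proof of Theorem 1.** The case $r=0$ is trivial, so let $1\le r\le\delta n$. Take parameters $0<\gamma\le1/2$, $M>1$ and $\delta<\gamma/2$, to be fixed at the end. The sum of $1/m$ over $r/\gamma\le m\le n$ is at least $\log(\gamma/(2\delta))$. Proposition 6 therefore provides a deterministic $m$ in this range with
$$\mathbb E\Phi_m\le\frac{300M^2}{\log(\gamma/(2\delta))}.\tag{7}$$
Write $\mathcal F=\mathcal F_m$, $\Lambda=\Lambda_m$, $h=h^{(m)}$ and $\lambda=\lambda^{(m)}$. Put $m_1=\lceil\gamma m\rceil$, so that $m_1\le2\gamma m$. Let $U=\{n-m+1,\dots,n\}$, and let $U'$ consist of its first $m-m_1$ elements. Define
$$\mathcal J=I\big(\pi(n);\pi_{U'}\mid Z_n,\mathcal F\big).$$

*Step 1: it suffices to bound $\mathcal J$.* For $W\subseteq U$, let $\mathrm{TC}(Y_W)=\sum_{a\in W}I(Y_a;Y_{W\cap[a-1]}\mid\mathcal F)$ denote conditional total correlation. By exchangeability, $H(\pi(a)\mid Z_a,\mathcal F)=H^{\rm del}_{m-1}$ for $a\in U$. Because the vectors are independent given their labels,
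$$I(\pi_W;Z_W\mid\mathcal F)=\sum_{a\in W}I(\pi(a);Z_a\mid\mathcal F)-\mathrm{TC}(Z_W).$$
It follows that
$$\Delta(W):=|W|\,H^{\rm del}_{m-1}-H(\pi_W\mid Z_W,\mathcal F)=\mathrm{TC}(\pi_W)-\mathrm{TC}(Z_W).\tag{8}$$

Conditioning reduces entropy, so
$$H(\pi_{U'}\mid Z_{U'},\mathcal F)\ge\sum_{a\in U'}H(\pi(a)\mid Z_a,\pi_{U'\setminus a},\mathcal F)\ge|U'|\,(H^{\rm del}_{m-1}-\mathcal J).$$
Thus $\Delta(U')\le m\mathcal J$.

Now reveal the labels of $U$ in order. Marginals decrease at each step. When $s$ labels remain, the conditional law of the next one is therefore at most $m/s$ times its law given $\mathcal F$. Its contribution to $\mathrm{TC}(\pi_U)$ is at most $\log(m/s)$. Since $\mathrm{TC}(Z_U)\ge\mathrm{TC}(Z_{U'})$,
$$\Delta(U)\le m\mathcal J+\sum_{s=1}^{m_1}\log\frac ms\le m\Big(\mathcal J+2\gamma\log\frac e\gamma\Big).$$

By the chain rule, $\Delta(U)=\sum_{l=0}^{m-1}(H^{\rm del}_{m-1}-H^{\rm rev}_l)$. These terms are nonnegative and increasing in $l$, and $r\le m/2$. Therefore
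$$H^{\rm del}_r-H^{\rm rev}_r\le H^{\rm del}_{m-1}-H^{\rm rev}_r\le2\mathcal J+4\gamma\log\frac e\gamma .\tag{9}$$
We also record what (8) gives when $m$ is replaced by $n$ and $W=[n]$:
$$H(\pi(n)\mid Z_n)-H(\pi(n)\mid Z)\le\frac1n\log\frac{n^n}{n!}\le1 .\tag{10}$$

*Step 2: from information to variance.* Given $\mathcal F$, the vector $Z_n$ has density $w(z)/m$. Its label has posterior $\nu_z(i)=q_i(z)h_i/w(z)$.

Revealing $\pi_{U'}$ is the process of Proposition 7. It changes this posterior to $\nu_z(i)\rho_i/\bar\rho$, where $\bar\rho=\sum_i\nu_z(i)\rho_i$, and multiplies the density of $Z_n$ by $\bar\rho$. Hence
$$\mathcal J=\mathbb E\int\frac{w(z)}m\sum_i\nu_z(i)\,\rho_i\log\frac{\rho_i}{\bar\rho}\,dz ,$$
with the expectation over $\mathcal F$ and $\pi_{U'}$.

Let $\sigma_z^2$ be the variance of $\rho_i$ under $i\sim\nu_z$. By Jensen's inequality and $\log(1+t^2)\le t$ for $t\ge0$, the inner sum is at most $\bar\rho\log(1+\sigma_z^2/\bar\rho^2)\le\sigma_z$. Thus
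$$\mathcal J^2\le\mathbb E\int\frac{w(z)}m\,\sigma_z^2\,dz .\tag{11}$$
Call $z$ *heavy* if $w(z)>M^{1/4}(m/n)\,q_+(z)$, and *light* otherwise. This classification is determined by $\mathcal F$.

*Step 3: heavy observations.* Write $\sigma_z^2=\frac12\sum_{i,j}\nu_z(i)\nu_z(j)(\rho_i-\rho_j)^2$. By (4),
$$\mathbb E[\sigma_z^2\mid\mathcal F]\le\frac{\gamma^{-3}}{w(z)^2}\sum_{i,j}q_i(z)q_j(z)h_{ij}.$$
Unconditionally, $S_m$ is a uniform $m$-subset, so $\mathbb Eh_{ij}\le(m/n)^2$. The heavy part of (11) is therefore at most
$$\gamma^{-3}\int\frac{(m/n)^2q_+^2}{m\,M^{1/4}(m/n)\,q_+}=\gamma^{-3}M^{-1/4}.$$

*Step 4: light observations.* Here use $\sigma_z^2\le\sum_i\nu_z(i)(\rho_i-1)^2$. Since $\int(w/m)\,\nu_z(i)\,dz=h_i/m$, inequality (5) bounds the contribution of $i\in\Lambda$ by $\gamma^{-5}(\mathbb E\Phi_m)^{1/4}$. The other indices contribute at most
$$\gamma^{-2}\,\mathbb P\big(\pi(n)\notin\Lambda,\ Z_n\text{ light}\big).$$

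We split this event according to the size of $\lambda_{\pi(n)}$. Doob's inequality gives $\mathbb P(i\notin\Lambda)\le1/M$, so
$$\mathbb P\big(\pi(n)\notin\Lambda,\ \lambda_{\pi(n)}\le\sqrt M\big)=\frac1n\sum_i\mathbb E\big[\lambda_i;\ i\notin\Lambda,\ \lambda_i\le\sqrt M\big]\le M^{-1/2}.$$
If $\lambda_{\pi(n)}>\sqrt M$ and $Z_n$ is light, then
$$\xi:=\frac{\nu_{Z_n}(\pi(n))}{p_{\pi(n)}(Z_n)}=\lambda_{\pi(n)}\frac{(m/n)\,q_+(Z_n)}{w(Z_n)}>M^{1/4}.$$
By (10), $\mathbb E\log\xi=I(\pi(n);\mathcal F\mid Z_n)\le1$. Also $\mathbb E\xi^{-1}\le1$, so the positive part of $\log\xi$ has mean at most $2$. Hence $\mathbb P(\xi>M^{1/4})\le8/\log M$.

*Conclusion.* Together with (7), these estimates give
$$\mathcal J^2\le\gamma^{-3}M^{-1/4}+\gamma^{-2}\Big(M^{-1/2}+\frac8{\log M}\Big)+\gamma^{-5}\Big(\frac{300M^2}{\log(\gamma/(2\delta))}\Big)^{1/4}.$$
Choose $\gamma$ small, then $M$ large, then $\delta$ small, and apply (9). The stated rate follows by taking $\delta=r/n$, $M=(\log\frac1\delta)^{1/4}$ and $\gamma=(\log\log\frac1\delta)^{-1/4}$. ∎

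**Proof of Corollary 2.** The expected relative entropy of the joint posterior with respect to the product of its marginals is $\sum_{r<k}(H^{\rm rev}_0-H^{\rm rev}_r)$. This tends to zero uniformly by Theorem 1. Apply Pinsker's inequality. ∎

**Proof of Theorem 3.** Take $a=1$, assume $\varepsilon,\tau<1$, and put $\zeta=\mathbb E\|P(Z_1)-p(Z_1)\|_1$. First fix the retained set $R$, and let $m=n-|R|$. Let $h_j$ be the posterior probability, given $Z_R$, that no vector in $R$ has label $j$. We show that $x^T(\,\cdot\,;R,[n])$ is close to $h$ in $\ell^1$.

Give each partial injection from $R$ to $J$ the product of its entries $P_{bj}$ as weight, with an extra factor $\tau$ for each unmatched element of $R$. Let $\Xi_\tau(R,J)$ be the total weight. Under the resulting probability measure, label $j$ is unused with probability
$$x(j;R,J)=\Xi_\tau(R,J\setminus j)/\Xi_\tau(R,J).$$

*Finite depth.* Expanding according to the partner of $j$, and then the partner of $b$, gives
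$$\Xi_\tau(R,J)=\Xi_\tau(R,J\setminus j)+\sum_{b\in R}P_{bj}\,\Xi_\tau(R\setminus b,J\setminus j),$$
$$\frac{\Xi_\tau(R,J\setminus j)}{\Xi_\tau(R\setminus b,J\setminus j)}=\tau+\sum_{i\in J\setminus j}P_{bi}\,x(i;R\setminus b,J\setminus j).$$
So $x$ satisfies (1) exactly. All denominators lie in $[\tau,\tau+1]$, whence $|\log(x^1/x)|\le\log(1+1/\tau)$.

For $x_i\in(0,1]$, the map $(\log x_i)_i\mapsto\log(\tau+\sum_iP_{bi}x_i)$ has Lipschitz constant at most $1/(1+\tau)$ in the maximum norm. The outer operation in (1) is 1-Lipschitz in logarithmic coordinates. Therefore
$$|x^T-x|\le\eta_T:=(1+\tau)^{1-T}\log(1+1/\tau).\tag{12}$$

*Replacing $P$ by $p$.* Give each $b\in R$ a private label of weight $\tau$, so that every vector is matched. The polynomial of the unused labels is then obtained from the product of all variables by one nonnegative directional derivative for each $b$.

Fix $b$, and let $\tilde h$ be the marginals with its derivative omitted. Applying that derivative produces a mixture of the outcomes of a revealing step. The mixture weights are proportional to $P_{bi}\tilde h_i$ for $i\in[n]$, and to $\tau$ for the private label. By Proposition 5(b), each outcome subtracts a probability vector from $\tilde h$.

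The unnormalized weights have sum at least $\tau$. Replacing $P(Z_b)$ by $p(Z_b)$ thus changes the normalized weights, and hence the marginals, by at most $2\|P(Z_b)-p(Z_b)\|_1/\tau$ in $\ell^1$. Doing so for each $b$ in turn costs at most $2n\zeta/\tau$ in expectation.

*Removing the slack.* Now let $P=p$, and let $N\subseteq R$ be the random set of unmatched vectors. Given $N$, the unused labels have the law obtained by taking steps only for $R\setminus N$. By Proposition 5(b), their marginals dominate $h$ and sum to $m+|N|$. So $\|x-h\|_1$ equals the mean of $|N|$.

We bound this mean by a partition function ratio, much as in Bordenave et al. (2013). Jensen's inequality, applied to $\tau^{-|N|}$, gives
$$\|x-h\|_1\log\frac1\tau\le\log\frac{\Xi_1}{\Xi_\tau}\le n\log2-\log\Xi_0 ,$$
where $\Xi_\tau=\Xi_\tau(R,[n])$. The density of $Z_R$ relative to i.i.d. sampling from $q_+/n$ is $\Xi_0\,n^{|R|}m!/n!$. Nonnegativity of relative entropy yields $\mathbb E\log\Xi_0\ge-n$. Hence $\mathbb E\|x-h\|_1\le2n/\log(1/\tau)$.

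Combining the three estimates, for the original weights $P$,
$$\mathbb E\|x^T-h\|_1\le n\Big(\eta_T+\frac{2\zeta}\tau+\frac2{\log(1/\tau)}\Big).\tag{13}$$

*The output.* Let $\nu$ be the posterior of $\pi(1)$ given $Z_1$ and $Z_R$, so that $\nu(j)\propto p_j(Z_1)h_j$. Given $Z_R$, the density of $Z_1$ is $(q_+/m)\sum_jp_jh_j$. For nonnegative vectors $y,y'$, the total variation distance between their normalizations is at most $\|y-y'\|_1/\|y\|_1$. Thus
$$\mathbb E\big[\mathrm{TV}(\nu,\hat\mu_1)\mid Z_R\big]\le\frac1m\int q_+\sum_j|p_jh_j-P_jx^T_j|\le\frac{\|x^T-h\|_1+n\zeta}m .\tag{14}$$

By Theorem 1 and Pinsker's inequality, there is a $\delta_0=\delta_0(\varepsilon)$ such that $\mathbb E\,\mathrm{TV}(\nu,\mu_1)\le\varepsilon/4$ whenever $m-1\le\delta_0n$.

Set $\delta=\varepsilon\delta_0/4$ and average over $R$. Since $m-1\sim\mathrm{Bin}(n-1,\delta)$, we have $\mathbb P(m-1>\delta_0n)\le\varepsilon/4$ and $\mathbb E[n/m]\le1/\delta$. Equations (13) and (14) give
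$$\mathbb E\,\mathrm{TV}(\hat\mu_1,\mu_1)\le\frac\varepsilon2+\frac1\delta\Big(\eta_T+\frac2{\log(1/\tau)}\Big)+\frac{1+2/\tau}\delta\,\zeta .$$
Choose $\tau$, and then $T$, so that the middle term is at most $\varepsilon/2$. ∎

**Proof of Corollary 4.** Condition on $Y$. Let $P(z)$ be the normalization of the vector with entries $q_j(z)\,\mathbf 1\{|z-Y_j|\le D_0n^{-1/d}\}$, or zero if this vector vanishes. Averaging over $Y$,
$$\mathbb E\|P(Z_1)-p(Z_1)\|_1\le2\,\mathbb P\big(n^{1/d}|X_1-Y_1|>D_0\big).$$
Apply Theorem 3 with $\varepsilon/2$, and choose $D_0$ by tightness. The first claim follows with $D=(2T+1)D_0$.

In model (2), the normalizing constant is asymptotic to $1/n$. The rescaled displacement has density at most a constant times $e^{-V}$, so it is tight. Rescale space by $n^{1/d}$ around $y=Y_{\pi(1)}$. By dominated convergence, $y$ and its displacement converge in total variation to independent variables with densities $f$ and $e^{-V}$. The other pairs having a point in a fixed ball form a binomial process. Its intensity converges in $L^1$ to $f(y)e^{-V(u-v)}\,du\,dv$, so the process converges in total variation to the corresponding Poisson process.

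On that ball, the retained weights in each row are proportional to $e^{-V(u-v)}(1+o(1))$. The decoder is continuous in these weights. Hence, for fixed decoder parameters, $\hat\mu_1(\pi(1))$ and $\max_j\hat\mu_1(j)$ converge in distribution. They approximate $\mu_1(\pi(1))$ and $\max_j\mu_1(j)$ within $\varepsilon$ in $L^1$, uniformly in $n$. Since $\varepsilon$ is arbitrary, the laws of the latter variables are Cauchy in Wasserstein distance on $[0,1]$, and so converge. ∎

## Appendix C: Second order latent layers

A second order latent layer has conditionally independent entries $Z_{ab}\sim q_{\pi(a)\pi(b)}$ for ordered pairs $a\ne b$. The following example shows that Theorem 1 fails for such layers. It is a simple version of the all-or-nothing transition in graph matching (Wu et al., 2022).

Let each $Z_{ab}$ have one coordinate in $[0,1]$ for every ordered pair of distinct labels. Put $\theta=n^{-1/(n-1)}$. Let $q_{ij}$ be uniform on the set where coordinate $(i,j)$ is at most $\theta$. The posterior is then uniform on the permutations consistent with $Z$.

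A permutation that differs from $\pi$ at exactly $t$ vertices changes $t(2n-t-1)$ ordered pairs, so it is consistent with probability $\theta^{t(2n-t-1)}$. There are at most $n^t$ such permutations. The expected number of incorrect consistent permutations is therefore at most
$$\sum_{t=2}^{n-1}n^{-t(n-t)/(n-1)}+\frac{n!}{n^n}=o(1).$$
Hence $H(\pi\mid Z)\to0$.

Now delete $r$ vertices and keep the first $k=n-r$. Each retained entry carries at most $\log(1/\theta)$ nats, while the $k$ retained labels have joint entropy at least $k(\log n-1)$. By subadditivity and symmetry,
$$H\big(\pi(1)\mid(Z_{ab})_{a,b\le k}\big)\ge\log n-1-(k-1)\log\frac1\theta=\frac r{n-1}\log n-1 .$$
For $r=\lfloor\delta n\rfloor$, this diverges for every fixed $\delta\in(0,1)$.
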